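\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,stmaryrd}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Ran}{Ran}
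\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title[Splitting with the square root of the cycle Laplacian]{Frugal Splitting with the Square Root of the Cycle Laplacian: Exact Optimality under a Bessel Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study methods that find a zero of a sum of $n$ maximal monotone operators by evaluating their resolvents in a fixed cyclic order. We assume that a primal-dual solution satisfies a Bessel inequality with constants $R$ and $G$, and we measure the error by the primal-dual gap at this solution. In large dimension, the smallest gap that a deterministic cyclic method with unlimited memory can guarantee within $k$ sweeps is exactly $c_nRG/k$, where $c_n=\frac{1}{2\sqrt n}\sum_{j=1}^{n-1}\csc\frac{\pi j}{n}\sim\frac1\pi\sqrt n\log n$. This value is attained by a stationary, unrelaxed frugal splitting with minimal lifting whose matrix is a multiple of the square root of the cycle Laplacian. In the family characterized by \AA kerman, Chenchene, Giselsson and Naldi, this matrix is the unique minimizer of the worst-case total gap. The complete graph, the cycle and the star have constants of order $n$. With variable step sizes, and under an analogous Bessel condition, the same matrix approximates the resolvent of the sum to within $c_nG/(k-\frac12)$. This is asymptotically optimal among deterministic cyclic methods, whereas deterministic parallel methods cannot improve on the order $nG/k$ when $k\ge n$. After one random permutation of the operators, both upper bounds hold in expectation under norm bounds alone.
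\end{abstract}
\maketitle

\section{Introduction}

Splitting methods solve a problem with many terms by working on one term at a time. The problem studied here is
\begin{equation}\label{eq:problem}
\text{find } x\in\cH \text{ such that}\quad 0\in A_1(x)+\dots+A_n(x),
\end{equation}
where $\cH$ is a real Hilbert space, $n\ge2$, and each $A_i$ is maximal monotone and accessed through its resolvents $J_{\gamma A_i}=(\Id+\gamma A_i)^{-1}$. For $n=2$ the standard tools are the Douglas--Rachford and Peaceman--Rachford methods \cite{lm}. For larger $n$ one traditionally passes to a product space \cite{pierra}, where all resolvents are evaluated in parallel.

A \emph{frugal splitting} is a fixed-point scheme built from linear combinations and one evaluation of each resolvent. Ryu \cite{ryu} and Malitsky and Tam \cite{mt} proved that it must store $n-1$ vectors, and they constructed schemes with this \emph{minimal lifting}. Their schemes are sequential: a resolvent uses outputs produced earlier in the same iteration. Many others followed \cite{bcn,mbg,tam}, and \AA kerman, Chenchene, Giselsson and Naldi \cite{acgn} described all the averaged ones by a few matrices.

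That description leaves the choice of the matrices open. The experiments in \cite{acgn,bcn} favor the Laplacian of the complete graph. In \cite{bb} the matrices are selected by semidefinite programming, and in \cite{al} the relaxation parameter is optimized for subspaces. To our knowledge, no choice has been proved to beat parallel methods by a factor that grows with $n$. For the objective value of a sum of Lipschitz convex functions this is in fact impossible, since a parallel method is optimal among deterministic ones up to a constant \cite{ws}. We therefore ask:\smallskip
\begin{center}
\emph{Which frugal splitting is the best, and when does it outperform every parallel method?}
\end{center}\smallskip

The answer depends on the geometry of the dual solution. Translate the problem so that the starting point is the origin. Call $(x^\star,\ba^\star)\in\cH\times\cH^n$ a \emph{primal-dual solution} if $a_i^\star\in A_i(x^\star)$ for all $i$ and $\sum_ia_i^\star=0$. Our assumption is the \emph{Bessel condition}
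\begin{equation}\label{eq:bessel}
\Big\|sx^\star+\sum_{i=1}^nu_ia_i^\star\Big\|^2\le R^2s^2+G^2|u|^2\quad\text{for all } s\in\R,\ u\in\R^n.
\end{equation}
Every solvable problem satisfies it for some $R,G>0$. Suppose that the $a_i^\star$ have unit length. Then $G$ is of order $\sqrt n$ if they are collinear, but it can be taken of order $1$ if their Gram matrix is close to the identity. Moreover, one random permutation of the operators gives \eqref{eq:bessel} in expectation with $G$ of order $1$, whatever the angles are.

We show that the best matrix under \eqref{eq:bessel} is $\Lambda:=\Delta^{1/2}$, where $\Delta$ is the Laplacian of the cycle on $n$ nodes. Its entries are
\begin{equation}\label{eq:entries}
\Lambda_{ij}=\frac1n\Big(\cot\frac{(2d+1)\pi}{2n}-\cot\frac{(2d-1)\pi}{2n}\Big),\qquad d=|i-j|.
\end{equation}
Thus two operators are coupled with a weight that decays like the inverse square of their distance on the cycle. The resulting method is Algorithm~\ref{alg:one}. Its performance is governed by
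\begin{equation}\label{eq:cn}
h:=\frac1{2n}\sum_{j=1}^{n-1}\csc\frac{\pi j}{n}=\frac{\log n}{\pi}+O(1),\qquad c_n:=\sqrt n\,h .
\end{equation}
For $\theta=1$, its guarantee on the primal-dual gap cannot be improved by any deterministic cyclic method, for any $n$ and any number of sweeps. Additional memory, variable step sizes and nonlinear updates are of no help.

\begin{algorithm}[t]
\caption{Square-root splitting for \eqref{eq:problem}.}\label{alg:one}
\textbf{Pick:} $\theta\in(0,1]$\\
\textbf{Let:} $\sigma:=\sqrt n\,G/R$ and $\gamma:=2/(\sigma\Lambda_{11})$\\
\textbf{Input:} $\bw^0=0\in\cH^n$ (the $w_i^k$ sum to zero, so only $n-1$ of them are stored)\\
\For{$k=1,2,\dots$}{
\For{$i=1,\dots,n$}{
$x_i^k=J_{\gamma A_i}\big(\gamma w_i^{k-1}-\gamma\sigma\sum_{j<i}\Lambda_{ij}x_j^k\big)$}
$\bw^k=\bw^{k-1}-\theta\sigma\Lambda\bx^k$}
\end{algorithm}

Several of our tools have known precedents. The logarithm in \eqref{eq:cn} is that of triangular truncation \cite{kp,mathias}, which also governs successive over-relaxation \cite{oswald}. Our design problem turns out to be a factorization problem for partial sums. Trace-norm bounds and square-root factorizations are standard for such problems in differential privacy \cite{huu,limiklau}. The lower bounds use the chain and rotation technique of \cite{ny}, applied to proximal and fixed-point oracles in \cite{pr,ws}. Step sizes of order $1/k$ for strongly monotone problems come from \cite{cp,dy}.

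Independent sampling is known to save a factor $\sqrt n$ in convex minimization \cite{ws}. The bounds for shuffled variance-reduced methods in \cite{hymy,msr} stay above the optimal ones for independent sampling; see also \cite[Section 3.6]{rr}. Those works concern smooth problems, whereas our results for a random order allow arbitrary maximal monotone operators.

\subsection{Organization of the paper}
Section~\ref{sec:model} defines the methods and the error measure. Section~\ref{sec:design} finds the best frugal splitting with minimal lifting, and Section~\ref{sec:minimax} proves its optimality among all deterministic cyclic methods. Section~\ref{sec:resolvent} treats the resolvent of a sum, where the error is the distance to the solution. Section~\ref{sec:special} contains a comparison with known schemes, a sparse variant and an extension to forward terms. Three auxiliary proofs are in the appendix.

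\subsection{Contributions}
The lower bounds below concern deterministic methods in sufficiently large dimension.
\begin{itemize}[leftmargin=1cm]
\item We compute the worst-case total gap under \eqref{eq:bessel} of every resolvent splitting in the family of \cite{acgn}, and show that $\sigma\Lambda$ is the unique optimal matrix, cf.~Theorem~\ref{thm:design}.
\item We prove that the minimax gap of cyclic methods under \eqref{eq:bessel} equals $c_nRG/k$ for all $n$ and $k$, cf.~Theorem~\ref{thm:minimax}.
\item For the resolvent of the sum, under the Bessel condition \eqref{eq:bessel2}, we place the minimax distance of cyclic methods between $c_nG/(k+\frac12)$ and $c_nG/(k-\frac12)$. For $k\ge n$, parallel methods are worse by a factor of order at least $\sqrt n/\log n$, cf.~Theorems~\ref{thm:upper} and \ref{thm:lower}.
\item We show that both upper bounds hold in expectation after a single shuffle, assuming only bounds on the norms of the solution, cf.~Proposition~\ref{prop:total} and Theorem~\ref{thm:upper}.
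\end{itemize}

\subsection{Notation}
We write $\llbracket i,j\rrbracket:=\{i,\dots,j\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $B^+$ for the pseudoinverse. The vector of ones is $\one$, and $\Pi:=I-\frac1n\one\one^T$. Matrices act on tuples of elements of $\cH$ in the usual way. For $v\in\R^d$ and $x\in\cH$ we set $vx:=(v_1x,\dots,v_dx)$. Coordinates are also written $v(i)$. Indices of operators, of dual vectors, of matrix rows and of the basis $e_1,\dots,e_n$ are read modulo $n$.

Let $(Du)_i:=u_i-u_{i-1}$ for $u\in\R^n$. Then $\Delta=DD^T=D^TD$ and $DD^+=D^+D=\Pi$. All these matrices are circulant; recall that circulant matrices commute and have constant diagonals. The eigenvalues of $\Lambda$ are $\lambda_j=2\sin(\pi j/n)$, $j\in\llbracket0,n-1\rrbracket$. Hence
\begin{equation}\label{eq:traces}
\Tr\Lambda^+=nh,\qquad \Tr\Delta^+=\sum_{j=1}^{n-1}\lambda_j^{-2}=\frac{n^2-1}{12},
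\end{equation}
the last equality being classical. Formula \eqref{eq:entries} follows from Fourier inversion and the identity $\sum_{j=0}^{n-1}\sin(rj\pi/n)=\cot(r\pi/2n)$ for odd $r$. It shows that the off-diagonal entries of $\Lambda$ are negative. The estimate in \eqref{eq:cn} holds because $\csc s-\frac1s-\frac1{\pi-s}$ is bounded on $(0,\pi)$.

\section{Algorithmic model}\label{sec:model}

We consider a wide class of methods for the lower bounds, and a narrow one in which the optimum will be found.

\begin{definition}[Sweeping methods]\label{def:method}
A \emph{schedule} is a sequence $i_1,i_2,\dots$, fixed in advance, that contains each index of $\llbracket1,n\rrbracket$ once in each \emph{sweep} $\llbracket n(k-1)+1,nk\rrbracket$. At time $t$, a \emph{sweeping method} chooses $\gamma_t>0$ and $q_t\in\cH$ and receives
\[
x_t=J_{\gamma_tA_{i_t}}(q_t),\qquad a_t=(q_t-x_t)/\gamma_t\in A_{i_t}(x_t).
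\]
These choices, and any point $\hat x$ that the method returns, are arbitrary deterministic functions of the earlier answers. The method is \emph{cyclic} if $i_t\equiv t \pmod n$. It is \emph{parallel} if the choices in each sweep depend only on the answers from earlier sweeps.
\end{definition}

For a cyclic method, $\bx^k,\ba^k\in\cH^n$ denote the answers of sweep $k$.

\begin{definition}[Designs]\label{def:design}
A \emph{design} consists of $\theta\in(0,1]$, a matrix $M\in\R^{n\times(n-1)}$ with $\Null(M^T)=\Ran(\one)$, and a symmetric matrix $S\succeq\cL:=MM^T$ with $S\one=0$. Let $N$ be the lower triangular matrix with $N+N^T=S$, and let $b:=N\one$. The associated splitting starts at $\bz^0=0\in\cH^{n-1}$ and iterates
\begin{equation}\label{eq:splitting}
\ba^k+N\bx^k=M\bz^{k-1},\quad a_i^k\in A_i(x_i^k),\qquad \bz^k=\bz^{k-1}-\theta M^T\bx^k .
\end{equation}
\end{definition}

Forward substitution solves the first equation with one resolvent of each $A_i$, with step size $2/S_{ii}$. So \eqref{eq:splitting} is a cyclic method. By \cite[Theorem 4.5 and Proposition 5.1]{acgn}, the designs with $\theta<1$ give, up to equivalence, exactly the averaged frugal resolvent splittings with minimal lifting whose fixed points encode the solutions. In the notation of that paper, $S-\cL=PP^T$. We also admit the nonexpansive endpoint $\theta=1$. Algorithm~\ref{alg:one} is the design $\cL=S=\sigma\Lambda$, written in the variable $\bw=M\bz$.

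\subsection{Problem classes and the gap}
An \emph{instance} is a tuple of maximal monotone operators together with a primal-dual solution. For $R,G>0$, let $\cP(R,G)$ be the class of instances that satisfy \eqref{eq:bessel}. Let $\cP_2(R,G)$ be the larger class defined by the norm bounds
\[
\|x^\star\|\le R,\qquad \sum_{i=1}^n\|a_i^\star\|^2\le(n-1)G^2 .
\]
The \emph{gap} of sweep $k$ is
\[
\Gap_k:=\sum_{i=1}^n\langle a_i^k-a_i^\star,\,x_i^k-x^\star\rangle\ge0,
\]
and the \emph{total gap} is $\sum_{k\ge1}\Gap_k$.

If $A_i$ is $\mu_i$-strongly monotone, then $\Gap_k\ge\sum_i\mu_i\|x_i^k-x^\star\|^2$. If $A_i=\partial f_i$, then
\[
\Gap_k=\sum_{i=1}^n\big(f_i(x_i^k)-\langle a_i^\star,x_i^k\rangle+f_i^*(a_i^k)-\langle a_i^k,x^\star\rangle\big),
\]
which is the sum of the primal and dual Lagrangian gaps. This expression is convex, so a bound on the mean gap passes to the ergodic averages. In general it does not control the objective value at a common point.

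\begin{lemma}\label{lem:shuffle}
Take an instance in $\cP_2(R,G)$ and a uniformly random permutation $\pi$. Then, for all $s\in\R$ and $u\in\R^n$,
\[
\E\Big\|sx^\star+\sum_{i=1}^nu_ia^\star_{\pi(i)}\Big\|^2\le R^2s^2+G^2|u|^2 .
\]
\end{lemma}
\begin{proof}
Since $\sum_ia_i^\star=0$, we have $\E a^\star_{\pi(i)}=0$ and $\E\langle a^\star_{\pi(i)},a^\star_{\pi(j)}\rangle=\frac{\|\ba^\star\|^2}{n-1}\Pi_{ij}$. The left-hand side therefore equals $s^2\|x^\star\|^2+\frac{\|\ba^\star\|^2}{n-1}|\Pi u|^2$.
\end{proof}

By a \emph{single shuffle} we mean drawing $\pi$ once, independently of the instance, and running a cyclic method on $A_{\pi(1)},\dots,A_{\pi(n)}$.

\section{Necessary and sufficient conditions for an optimal design}\label{sec:design}

We first express the worst case of a design through two scalars, and then minimize.

\subsection{The worst case of a design}
Define
\begin{equation}\label{eq:Phi}
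\Phi:=\frac1{2\theta}\big(R^2\,b^T\cL^+b+G^2\Tr\cL^+\big).
\end{equation}

\begin{proposition}\label{prop:total}
For every design, the total gap is at most $\Phi$ on $\cP(R,G)$. After a single shuffle, its expectation is at most $\Phi$ on $\cP_2(R,G)$. If $\dim\cH\ge n+1$, then $\Phi$ is the supremum in both cases.
\end{proposition}
\begin{proof}
We have $\one^Tb=\frac12\one^TS\one=0$ and $\Ran(M)=\one^\perp$. Hence $\bz^\star:=M^+(bx^\star+\ba^\star)$ satisfies $M\bz^\star=N\one x^\star+\ba^\star$. Put $\tilde\bz^k:=\bz^k-\bz^\star$, $\tilde\bx^k:=\bx^k-\one x^\star$ and $\tilde\ba^k:=\ba^k-\ba^\star$. Then
\begin{equation}\label{eq:error}
\tilde\ba^k+N\tilde\bx^k=M\tilde\bz^{k-1},\qquad \tilde\bz^k=\tilde\bz^{k-1}-\theta M^T\tilde\bx^k .
\end{equation}
Expanding the square in the second equation and inserting the first gives
\begin{equation}\label{eq:energy}
\|\tilde\bz^{k-1}\|^2-\|\tilde\bz^k\|^2=2\theta\Gap_k+\theta\langle\tilde\bx^k,(S-\theta\cL)\tilde\bx^k\rangle .
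\end{equation}
The last term is nonnegative, so the total gap is at most $\|\bz^\star\|^2/(2\theta)$. Apply \eqref{eq:bessel} to each of the $n-1$ components of $\bz^\star$ to get
\[
\|\bz^\star\|^2\le R^2|M^+b|^2+G^2\|M^+\|_F^2=2\theta\Phi .
\]
After a shuffle, Lemma~\ref{lem:shuffle} gives the same bound in expectation. Sharpness is proved in the appendix with convex quadratic functions.
\end{proof}

\subsection{Designs as simplices}
The first scalar in \eqref{eq:Phi} depends on the triangular part of $S$. When $\cL=S$, it is the squared circumradius of a simplex.

\begin{lemma}\label{lem:simplex}
Let $S=MM^T$, with $M$ as in Definition~\ref{def:design}.
\begin{enumerate}[label=(\roman*)]
\item There is a matrix $Y$ with $M=DY$ whose rows $y_1,\dots,y_n$ have a common length $\rho$. For any such $Y$ we have $b=-My_n$ and $b^TS^+b=\rho^2$.
\item We have $b^TS^+b\ge\frac1n\Tr(\Delta^+S)$.
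\item If $S$ is circulant, one can take $Y=D^+M$. Then equality holds in \textup{(ii)}, $\sum_iy_i=0$, and $b=-S(D^+)^Te_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Up to a factor, the only linear relation among the rows $m_i$ of $M$ is $\sum_im_i=0$. The $n$ partial sums $m_1+\dots+m_i$ are therefore the vertices of a nondegenerate simplex in $\R^{n-1}$. Subtracting its circumcenter yields vectors $y_i$ of equal length with $m_i=y_i-y_{i-1}$. For any such vectors, $m_i\perp y_i+y_{i-1}$, and so
\[
b_i=\Big\langle m_i,\tfrac12m_i+\sum_{j<i}m_j\Big\rangle=\big\langle m_i,\tfrac12(y_i+y_{i-1})-y_n\big\rangle=-\langle m_i,y_n\rangle .
\]
Since $M^TS^+M=I$, we obtain $b^TS^+b=|y_n|^2$.

(ii) We have $n\rho^2=\|Y\|_F^2\ge\|\Pi Y\|_F^2=\|D^+M\|_F^2=\Tr(\Delta^+S)$.

(iii) For $Y=D^+M$ we have $DY=M$ and $\Pi Y=Y$. The matrix $YY^T=D^+S(D^+)^T$ is circulant, so the rows of $Y$ have equal length. Finally $My_n=MY^Te_n=S(D^+)^Te_n$.
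\end{proof}

\begin{theorem}\label{thm:design}
Every design satisfies $\Phi\ge c_nRG/\theta$. Equality holds if and only if
\[
\cL=S=\frac{\sqrt n\,G}{R}\,\Lambda .
\]
\end{theorem}
\begin{proof}
The matrices $\cL\preceq S$ have the same null space, so $\cL^+\succeq S^+$. The traces of $\cL^+$ and $S^+$ agree only if $\cL=S$. Apply Lemma~\ref{lem:simplex}(ii) to a full-rank factorization of $S$, and use $\Delta^+=(\Lambda^+)^2$:
\begin{align*}
2\theta\Phi&\ge R^2\,b^TS^+b+G^2\Tr S^+\ \ge\ \frac{R^2}n\Tr(\Lambda^+S\Lambda^+)+G^2\Tr S^+\\
&=\Big\|\frac R{\sqrt n}S^{1/2}\Lambda^+-G(S^+)^{1/2}\Big\|_F^2+\frac{2RG}{\sqrt n}\Tr\Lambda^+ .
\end{align*}
The last term equals $2c_nRG$ by \eqref{eq:traces}. Equality forces $\cL=S$ and $\frac R{\sqrt n}S\Lambda^+=G\Pi$, that is, $S=\sqrt n\,G\Lambda/R$. Conversely, this matrix is circulant, so by Lemma~\ref{lem:simplex}(iii) it gives equality throughout.
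\end{proof}

For this criterion, the theorem confirms the recommendation $P=0$ of \cite[Heuristic 6.2]{acgn}. The complete graph of \cite[Heuristic 6.1]{acgn} is optimal only for $n\le3$, since for $n\ge4$ the nonzero eigenvalues of $\Lambda$ are not all equal.

\section{Optimality among all cyclic methods}\label{sec:minimax}

We now construct instances on which each resolvent call reveals at most one new coordinate.

\subsection{Chains}
Fix a schedule and let $T:=nk$. Let $V_t\subset\R^{T+1}$ consist of the vectors supported on $\llbracket1,t\rrbracket$. For each $i$, cut $\llbracket1,T+1\rrbracket$ after every time $t\le T$ with $i_t=i$. We call the resulting intervals the \emph{blocks of $i$}.

Proper closed convex functions $f_1,\dots,f_n$ on $\R^{T+1}$ form a \emph{chain} if each $f_i$ is separable over the blocks of $i$, and its summand on every block but the first is minimized at $0$. For a chain, $\prox_{\gamma f_{i_t}}$ maps $V_t$ into itself for all $\gamma>0$. The following standard consequence is proved in the appendix.

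\begin{lemma}\label{lem:rotation}
Let $\dim\cH\ge2T+2$. For every chain and every sweeping method with the given schedule, there is a linear isometry $U:\R^{T+1}\to\cH$ such that the run on $A_i=\partial(f_i\circ U^*)$ satisfies
\[
U^*x_t\in V_t\quad\text{and}\quad a_t\in UV_t\quad\text{for } t\le T.
\]
Moreover, the point $\hat x$ returned at time $T$ satisfies $U^*\hat x\in V_T$.
\end{lemma}

Since $A_i=U\circ\partial f_i\circ U^*$, the map $U$ carries solutions to solutions and preserves Bessel conditions.

Our chains are built from the periodic sequence $\varphi_t:=\Lambda^+e_t/h\in\R^n$. It satisfies
\begin{equation}\label{eq:phi}
\one^T\varphi_t=0,\qquad \varphi_t(i)\le\varphi_t(t)=1,\qquad |\varphi_t|^2\le\frac n{12h^2},\qquad \sum_{t=1}^n\langle u,\varphi_t-\varphi_{t-1}\rangle^2\le\frac{|u|^2}{h^2}.
\end{equation}
The second property holds because $\Lambda^+\succeq0$ has constant diagonal $h$. The third follows from \eqref{eq:traces}, and the fourth from $|D\Lambda^+u|=|\Pi u|$.

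\subsection{The exact minimax gap}

\begin{theorem}\label{thm:minimax}
Let $n\ge2$, $k\ge1$ and $\dim\cH\ge2nk+2$. With the outer minima taken over all cyclic methods,
\[
\min\ \sup_{\cP(R,G)}\ \min_{1\le j\le k}\Gap_j\;=\;\min\ \sup_{\cP(R,G)}\ \frac1k\sum_{j=1}^k\Gap_j\;=\;\frac{c_nRG}{k}.
\]
Algorithm~\ref{alg:one} with $\theta=1$ attains both minima. The lower bound already holds for subdifferentials of polyhedral convex functions.
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:total} and Theorem~\ref{thm:design}. For the lower bound, define $x^\star,a_i^\star\in\R^{T+1}$ by
\[
x^\star(t):=\frac R{\sqrt T},\qquad a_i^\star(t):=\frac{Gh}{\sqrt k}\big(\varphi_{t-1}(i)-\varphi_t(i)\big),\qquad t\in\llbracket1,T\rrbracket,
\]
with last coordinates zero. By \eqref{eq:phi}, $\sum_ia_i^\star=0$ and $|\sum_iu_ia_i^\star|\le G|u|$. Also $|x^\star|=R$, and $\langle x^\star,a_i^\star\rangle=0$ by telescoping. Hence \eqref{eq:bessel} holds.

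For a block $B$ of $i$, let $a_{i,B}^\star$ equal $a_i^\star$ on $B$ and zero elsewhere. A block that is neither first nor last is a full period, so $\langle a_{i,B}^\star,x^\star\rangle=0$. For the last block, telescoping gives
\[
\langle a_{i,B}^\star,x^\star\rangle=g_i:=\frac{RGh}{k\sqrt n}\big(1-\varphi_n(i)\big)\ge0 .
\]
Let $B_0$ be the first block of $i$, and set
\[
f_i(x):=\langle a_{i,B_0}^\star,x\rangle+\sum_{B\ne B_0}\max\big\{0,\langle a_{i,B}^\star,x-x^\star\rangle\big\}.
\]
Each maximum vanishes at $0$, so these functions form a chain. Moreover $a_i^\star\in\partial f_i(x^\star)$.

Given a cyclic method, take $U$ from Lemma~\ref{lem:rotation}. A call to $A_i$ at a time $t\le T$ contributes $\langle U^*a_t-a_i^\star,U^*x_t-x^\star\rangle$ to the gap. Split this inner product over the blocks of $i$. Every part is nonnegative, because $f_i$ is separable and convex. On the last block both $U^*x_t$ and $U^*a_t$ vanish, so that part equals $g_i$. Therefore, for every $j\le k$,
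\[
\Gap_j\ge\sum_{i=1}^ng_i=\frac{RGh\sqrt n}{k}=\frac{c_nRG}{k}.\qedhere
\]
\end{proof}

\section{The resolvent of a sum}\label{sec:resolvent}

We next measure the error by the distance to the solution. The task is to evaluate $J_{A_1+\dots+A_n}$ at a given point, which we take to be $0$. This is the backward step of the forward-backward algorithm, and it includes the projection onto an intersection of convex sets. Parallel methods for it are given in \cite{combettes}.

We assume that there are $x^\star$ and $a_i^\star\in A_i(x^\star)$ with $x^\star+\sum_ia_i^\star=0$. The centered dual vectors $d_i^\star:=a_i^\star+x^\star/n$ sum to zero. The Bessel condition now reads
\begin{equation}\label{eq:bessel2}
\Big\|\sum_{i=1}^nu_id_i^\star\Big\|\le G|u|\quad\text{for all }u\in\R^n.
\end{equation}
No bound on $\|x^\star\|$ is assumed.

\subsection{Upper bound}
Fix $M\in\R^{n\times(n-1)}$ with $MM^T=\Lambda$. Let $m_i$ be its rows and $y_i$ the rows of $Y:=D^+M$. Then $YY^T=\Lambda^+$, and
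\begin{equation}\label{eq:y}
m_t=y_t-y_{t-1},\qquad |y_t|^2=h,\qquad y_1+\dots+y_n=0 .
\end{equation}
Algorithm~\ref{alg:two} has no parameter to tune. If its weights $\alpha_t$ are replaced by the constant $\sigma$, its iterates are those of Algorithm~\ref{alg:one} with $\theta=1$.

\begin{algorithm}[t]
\caption{Square-root splitting for $J_{A_1+\dots+A_n}(0)$.}\label{alg:two}
\textbf{Input:} $p_0=0\in\R^{n-1}$ and $\bz_0=0\in\cH^{n-1}$\\
\For{$t=1,\dots,nk$}{
$\alpha_t=2\big(\frac1n-\langle m_t,p_{t-1}\rangle\big)/|m_t|^2$,\quad $p_t=p_{t-1}+\alpha_tm_t$,\quad $\gamma_t=2/(\alpha_t|m_t|^2)$\\
$x_t=J_{\gamma_tA_t}(\gamma_t\,m_t^T\bz_{t-1})$\\
$\bz_t=\bz_{t-1}-\alpha_tm_tx_t$}
\textbf{Return:} $\hat x=-\big(nk-\frac{n-1}2\big)^{-1}\sum_{t=n(k-1)+1}^{nk}y_t^T\bz_t$
\end{algorithm}

The weight $\alpha_t$ is chosen so that
\begin{equation}\label{eq:reflection}
\tfrac12\langle m_t,p_{t-1}+p_t\rangle=\tfrac1n .
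\end{equation}
In other words, $p_t$ is the mirror image of $p_{t-1}$ in the hyperplane $\langle m_t,\cdot\rangle=1/n$. The next lemma, proved in the appendix, shows that the step sizes are well defined.

\begin{lemma}\label{lem:positive}
We have $\alpha_t>0$ for all $t\ge1$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under \eqref{eq:bessel2}, the point returned by Algorithm~\ref{alg:two} after $k\ge1$ sweeps satisfies
\[
\|\hat x-x^\star\|\le\frac{c_nG}{k-\frac12}.
\]
If instead of \eqref{eq:bessel2} we only assume $\sum_i\|d_i^\star\|^2\le(n-1)G^2$, the same bound holds for $(\E\|\hat x-x^\star\|^2)^{1/2}$ after a single shuffle.
\end{theorem}
\begin{proof}
The resolvent step produces $a_t=\frac12m_t^T(\bz_{t-1}+\bz_t)\in A_t(x_t)$. Define $\bz_t^\star:=M^+\bd^\star-p_tx^\star$. By \eqref{eq:reflection},
\[
\bz_t^\star=\bz_{t-1}^\star-\alpha_tm_tx^\star,\qquad \tfrac12m_t^T(\bz_{t-1}^\star+\bz_t^\star)=d_t^\star-\tfrac1nx^\star=a_t^\star .
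\]
Hence $\tilde\bz_t:=\bz_t-\bz_t^\star$ satisfies
\[
\|\tilde\bz_t\|^2-\|\tilde\bz_{t-1}\|^2=-2\alpha_t\langle a_t-a_t^\star,x_t-x^\star\rangle\le0,
\]
and so $\|\tilde\bz_t\|\le\|M^+\bd^\star\|$ for all $t$. Next, \eqref{eq:y} and \eqref{eq:reflection} give
\[
\langle y_t,p_t\rangle-\langle y_{t-1},p_{t-1}\rangle=\tfrac12\langle m_t,p_t+p_{t-1}\rangle+\tfrac12\alpha_t\langle y_t+y_{t-1},m_t\rangle=\tfrac1n .
\]
Thus $\langle y_t,p_t\rangle=t/n$, and
\[
y_t^T\tilde\bz_t=y_t^T\bz_t-y_t^TM^+\bd^\star+\tfrac tn\,x^\star .
\]
Sum this identity over sweep $k$. The terms with $\bd^\star$ cancel by \eqref{eq:y}, and the right-hand side becomes $(nk-\frac{n-1}2)(x^\star-\hat x)$. The left-hand side has norm at most $n\sqrt h\,\|M^+\bd^\star\|$. Therefore
\[
\|\hat x-x^\star\|\le\frac{\sqrt h\,\|M^+\bd^\star\|}{k-\frac12}.
\]
Finally, \eqref{eq:bessel2} gives $\|M^+\bd^\star\|^2\le G^2\Tr\Lambda^+=nhG^2$. After a shuffle this holds in expectation, by the computation of Lemma~\ref{lem:shuffle} with $s=0$ and $\bd^\star$ in place of $\ba^\star$.
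\end{proof}

\begin{remark}
Suppose that every $A_i$ in \eqref{eq:problem} is $\mu$-strongly monotone and that \eqref{eq:bessel} holds. Apply Theorem~\ref{thm:upper} to the operators $(A_i-\mu\Id)/(n\mu)$, whose centered dual vectors are $a_i^\star/(n\mu)$. This solves \eqref{eq:problem} with $\|\hat x-x^\star\|\le hG/\big(\mu\sqrt n\,(k-\frac12)\big)$.
\end{remark}

\subsection{Lower bounds}
One construction gives all our lower bounds for this task.

\begin{lemma}\label{lem:affine}
Fix a schedule and numbers $0<\tau_0<\dots<\tau_T$. Let $\psi_0,\dots,\psi_T\in\one^\perp\subset\R^n$ satisfy $\psi_t(i_t)=1$ for $t\ge1$. Then there are affine subspaces $X_1,\dots,X_n\subset\R^{T+1}$ whose indicator functions form a chain, with the following property. The projection $x^\star$ of $0$ onto $\bigcap_iX_i$ has $x^\star(T+1)=\tau_T^{-1/2}$, and it has centered dual vectors with
\begin{equation}\label{eq:gram}
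n^2\Big|\sum_{i=1}^nu_id_i^\star\Big|^2=\frac{\langle u,\psi_0\rangle^2}{\tau_0}+\sum_{t=1}^T\frac{\langle u,\psi_t-\psi_{t-1}\rangle^2}{\tau_t-\tau_{t-1}}\quad\text{for all }u\in\R^n.
\end{equation}
\end{lemma}
\begin{proof}
Put $\omega_t:=1/\tau_t$ for $t\le T$, $\omega_{T+1}:=0$ and $\psi_{T+1}:=0$. For $t\in\llbracket1,T+1\rrbracket$ define
\[
x^\star(t):=\sqrt{\omega_{t-1}-\omega_t},\qquad d_i^\star(t):=\frac{\omega_{t-1}\psi_{t-1}(i)-\omega_t\psi_t(i)}{n\,x^\star(t)},
\]
and let $a_i^\star:=d_i^\star-x^\star/n$. Then $x^\star+\sum_ia_i^\star=0$. With $a_{i,B}^\star$ as before, set
\[
X_i:=\{x:\langle a_{i,B}^\star,x-x^\star\rangle=0\text{ for every block $B$ of $i$}\}.
\]
Each $X_i$ contains $x^\star$ and has $a_i^\star$ as a normal vector. So $x^\star$ is the required projection. Telescoping gives
\[
\sum_{s>t}x^\star(s)a_i^\star(s)=\frac{\omega_t}n\big(\psi_t(i)-1\big),
\]
which is zero when $i_t=i$. Hence $\langle a_{i,B}^\star,x^\star\rangle=0$ on every block but the first, and the indicator functions form a chain.

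For \eqref{eq:gram}, write $\xi_t:=\langle u,\psi_t\rangle$. Coordinate $t\le T$ contributes
\[
\frac{(\omega_{t-1}\xi_{t-1}-\omega_t\xi_t)^2}{\omega_{t-1}-\omega_t}=\frac{(\xi_t-\xi_{t-1})^2}{\tau_t-\tau_{t-1}}+\omega_{t-1}\xi_{t-1}^2-\omega_t\xi_t^2
\]
to the left-hand side, and coordinate $T+1$ contributes $\omega_T\xi_T^2$. The sum telescopes.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\dim\cH\ge2nk+2$ and $G>0$. Consider a sweeping method that returns $\hat x$ after $k$ sweeps. In each case below, there are normal cones $A_1,\dots,A_n$ of closed affine subspaces with the stated properties.
\begin{enumerate}[label=(\roman*)]
\item If the method is cyclic: \eqref{eq:bessel2} holds and $\|\hat x-x^\star\|\ge c_nG/(k+\frac12)$.
\item For any schedule: \eqref{eq:bessel2} holds and $\|\hat x-x^\star\|\ge5c_nG/(8k)$.
\item If the method is parallel and $k\ge n$: \eqref{eq:bessel2} holds and $\|\hat x-x^\star\|\ge nG/(24k)$.
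\item If the method is cyclic: $\max_i\|d_i^\star\|\le G$ and $\|\hat x-x^\star\|\ge nG/\big(\sqrt2\,\pi(k+\frac12)\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:rotation} and \ref{lem:affine} give an instance with error at least $\tau_T^{-1/2}$. Suppose that the right-hand side of \eqref{eq:gram} is at most $E|u|^2$. Dilating the subspaces by $nG/\sqrt E$ before applying Lemma~\ref{lem:rotation}, we obtain \eqref{eq:bessel2} together with
\begin{equation}\label{eq:master}
\|\hat x-x^\star\|\ge\frac{nG}{\sqrt{E\tau_T}}.
\end{equation}
For (iv) it suffices to have the bound $E$ for $u=e_1,\dots,e_n$. It remains to choose $\psi_t$ and $\tau_t$.

(i) Take $\psi_t=\varphi_t$ and $\tau_t=t+n/2$. By \eqref{eq:phi}, we can take $E=(k+\frac16)/h^2$, while $\tau_T=n(k+\frac12)$.

(ii) Take $\psi_0=0$ and $\tau_0=1$. Within each sweep, let $\psi_t$ be $\varphi_t$ with its entries relabeled according to the order of that sweep. Let $\tau_t-\tau_{t-1}$ be $n/\sqrt3$ at the first step of a sweep and $1$ otherwise. By \eqref{eq:phi}, the first step contributes at most $|u|^2/(\sqrt3h^2)$ to \eqref{eq:gram}. The other steps of the sweep together contribute at most $|u|^2/h^2$. Since $1+1/\sqrt3<8/5$, we can take $E=8k/(5h^2)$, and $\tau_T\le8nk/5$.

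(iii) A parallel method can be regarded as following any schedule, so we may choose one. Let $r$ be the power of two in $(n/2,n]$. Let $s_1,s_2,\dots\in\{\pm1\}^n$ run cyclically through the $r-1$ nonconstant rows of the Sylvester--Hadamard matrix of order $r$, extended periodically to length $n$. Each sign occurs more than $n/4$ times in $s_j$, so all entries of $\Pi s_j$ have modulus at least $\frac12$.

In sweep $j$, visit first the indices where $s_j=1$ and then the others. Take $\psi_0=0$ and $\psi_t:=\Pi s_j/(\Pi s_j)(i_t)$. Then $\psi_t$ can change only at the start of the $2k$ groups of indices. Let $\tau_t$ increase by $1$ at those times, and take $\tau_0$ and the other increments so small that $\tau_T\le3k$.

Put $\zeta_j:=\langle\Pi u,s_j\rangle$. In sweep $j$ we have $|\langle u,\psi_t\rangle|\le2|\zeta_j|$. Using $(\xi-\xi')^2\le2\xi^2+2\xi'^2$, we see that \eqref{eq:gram} is at most $32\sum_{j\le k}\zeta_j^2$. The Hadamard rows are orthogonal and each column is used at most twice. Hence the sum of $\zeta_j^2$ over $r-1$ consecutive values of $j$ is at most $2r|u|^2$. For $k\ge n$ we have $r\lceil k/(r-1)\rceil\le3k$, so we can take $E=192k$.

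(iv) Take $\psi_t(i)=\cos(2\pi(t-i)/n)$ and $\tau_t=t+n/2$. For $u=e_i$, each sweep contributes at most $2\pi^2/n$ to \eqref{eq:gram}, and the initial term is at most $2/n$. We can take $E=2\pi^2(k+\frac12)/n$.

In each case \eqref{eq:master} gives the claim.
\end{proof}

By (i) and Theorem~\ref{thm:upper}, the minimax distance of cyclic methods in infinite dimension is asymptotic to $c_nG/k$ for every fixed $n$. By (ii), planned changes of the order gain at most a constant factor. Part (iii) separates Algorithm~\ref{alg:two} from all parallel methods, accelerated or not. Part (iv) shows that the order $\sqrt n\log n$ is out of reach for cyclic methods if one drops both the Bessel condition and the shuffle.

\section{Algorithm 1: Comparison, sparse variant and forward terms}\label{sec:special}

\subsection{Comparison with known designs}
Multiply $\cL$ and $S$ by the common factor that minimizes \eqref{eq:Phi}. The worst-case total gap is then $\kappa RG/\theta$, where $\kappa:=(b^T\cL^+b\cdot\Tr\cL^+)^{1/2}$. Table~\ref{tab} lists $\kappa$ for graph Laplacians with $n\ge3$. The circulant cases follow from Lemma~\ref{lem:simplex}(iii) and \eqref{eq:traces}, and the others from effective resistances in trees. The advantage over the complete graph is a factor of about $4$ for $n=10^3$ and about $65$ for $n=10^6$.

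\begin{table}[ht]
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Design & $b^T\cL^+b$ & $\Tr\cL^+$ & $\kappa\sim$\\
\hline
$\cL$ path, $S$ cycle \cite{mt} & $n-1$ & $(n^2-1)/6$ & $n^{3/2}/\sqrt6$\\
$\cL=S$ path \cite{bcn} & $(n-1)/4$ & $(n^2-1)/6$ & $n^{3/2}/\sqrt{24}$\\
$\cL=S$ star \cite{bcn} & $(n-1)/4$ & $(n-1)^2/n$ & $n/2$\\
$\cL=S$ cycle & $(n-1)/n$ & $(n^2-1)/12$ & $n/\sqrt{12}$\\
$\cL=S$ complete \cite{acgn,bcn} & $(n^2-1)/12$ & $(n-1)/n$ & $n/\sqrt{12}$\\
$\cL=S=\Lambda$ & $h$ & $nh$ & $\sqrt n\log n/\pi$\\
\hline
\end{tabular}
\medskip
\caption{Exact worst-case constants of some designs.}\label{tab}
\end{table}

\subsection{A sparse variant}
The matrix $\Lambda$ is dense. At the price of a constant factor, a sweep can be carried out with $O(n\log n)$ vector operations. Define $\Delta_d$ by $u^T\Delta_du=\sum_i(u_i-u_{i-d})^2$. Let $\Lambda':=\sum_d\Delta_d/d$, where $d$ runs over the powers of two with $1\le d\le n/2$. This is a weighted graph Laplacian in which each node has at most $2\log_2n$ neighbors.

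\begin{proposition}
The design $\cL=S=\Lambda'$ has $\kappa\le\sqrt2\,\pi c_n$.
\end{proposition}
\begin{proof}
At the frequency $\vartheta=2\pi j/n\in(0,\pi]$, the eigenvalue of $\Lambda'$ is $\lambda_j'=\sum_d\frac4d\sin^2(d\vartheta/2)$. Each term is at most $\min\{d\vartheta^2,4/d\}$, so summing two geometric series gives $\lambda_j'\le8\vartheta$. The term with $d\in(\frac{\pi}{2\vartheta},\frac\pi\vartheta]$ gives $\lambda'_j\ge2\vartheta/\pi$. Since $2\vartheta/\pi\le\lambda_j\le\vartheta$, we obtain $\frac2\pi\Lambda\preceq\Lambda'\preceq4\pi\Lambda$. By Lemma~\ref{lem:simplex}(iii), $\kappa^2\le4\pi h\cdot\frac\pi2nh$.
\end{proof}

\subsection{Forward terms}
The design also fits the forward-backward framework of \cite{acgn}. Add $\frac1\beta$-cocoercive operators $C_1,\dots,C_{n-1}$ to \eqref{eq:problem}, with $\beta>0$, and put $C_0:=0$. Replace the first equation of \eqref{eq:splitting} by
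\[
a_i^k+C_{i-1}(x_{i-1}^k)+(N\bx^k)_i=(M\bz^{k-1})_i,
\]
and take $\cL:=\sigma\Lambda+\beta\Delta$ and $S:=\cL+\beta\Delta$, with $\sigma=\sqrt n\,G/R$. For $\theta<1$ this is the instance of \cite[Algorithm 1]{acgn} in which the nonzero entries of $K$ and $H$ are $K_{jj}=H_{j+1,j}=1$.

\begin{proposition}
Let $a_i^\star\in A_i(x^\star)$ and $v_i^\star:=a_i^\star+C_{i-1}(x^\star)$. Suppose that $\sum_iv_i^\star=0$ and that $(x^\star,\bv^\star)$ satisfies \eqref{eq:bessel}. Then
\[
\sum_{k\ge1}\Big(\Gap_k+\frac12\sum_{j=1}^{n-1}\langle C_j(x_j^k)-C_j(x^\star),x_j^k-x^\star\rangle\Big)\le\frac{c_nRG+2\beta R^2}{\theta}.
\]
\end{proposition}
\begin{proof}
Let $\bz^\star:=M^+(bx^\star+\bv^\star)$ and $\eta_j:=C_j(x_j^k)-C_j(x^\star)$. The right-hand side of \eqref{eq:energy} gains the term $2\theta\sum_j\langle\eta_j,\tilde x_{j+1}^k\rangle$. We have $S-\theta\cL\succeq\beta\Delta$. Young's inequality and cocoercivity give
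\[
2\langle\eta_j,\tilde x^k_{j+1}\rangle+\beta\|\tilde x^k_{j+1}-\tilde x^k_j\|^2\ge2\langle\eta_j,\tilde x^k_j\rangle-\tfrac1\beta\|\eta_j\|^2\ge\langle\eta_j,\tilde x^k_j\rangle .
\]
So the sum in the statement is at most $\|\bz^\star\|^2/(2\theta)\le\Phi$. The nonzero eigenvalues of $\cL$ are $\ell_j=\sigma\lambda_j+\beta\lambda_j^2$, whence $\Tr\cL^+\le nh/\sigma$. By Lemma~\ref{lem:simplex}(iii), applied to a factorization of $S$,
\[
b^T\cL^+b=\frac1n\sum_{j=1}^{n-1}\frac{(\ell_j+\beta\lambda_j^2)^2}{\ell_j\lambda_j^2}\le\frac1n\sum_{j=1}^{n-1}\frac{\ell_j+3\beta\lambda_j^2}{\lambda_j^2}\le\sigma h+4\beta .
\]
Insert both estimates in \eqref{eq:Phi}.
\end{proof}

The additional cost $2\beta R^2$ does not grow with the number of forward terms.

\section{Conclusions}

Under a Bessel condition, one stationary frugal splitting with minimal lifting has the best possible gap among all deterministic cyclic methods. Its variable-step version is asymptotically optimal for the resolvent of a sum. For $k\ge n$ it improves on every deterministic parallel method by a factor of order at least $\sqrt n/\log n$.

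Some questions remain. After a single shuffle, we have shown that the logarithm is unavoidable only within the family of Definition~\ref{def:design}. Our lower bounds for general methods use instances adapted to the order, so they do not apply to shuffled methods. They also do not cover adaptively chosen schedules, and we have no matching lower bound for forward terms. Finally, all our comparisons concern the worst case, and the methods have not been tested numerically.

\appendix
\section{Missing proofs}

\begin{proof}[Proof of sharpness in Proposition~\ref{prop:total}]
Identify a subspace of $\cH$ with $\R\times\R^n$, and extend the operators below by zero on its orthogonal complement. For $\varepsilon>0$ let
\[
A_i(s,v):=\big(\varepsilon(s-R),\ G\Pi e_i+v/\varepsilon\big).
\]
The solution $x^\star=(R,0)$, $a_i^\star=(0,G\Pi e_i)$ puts the instance in both classes. For every order of the operators, $\|\bz^\star\|^2=2\theta\Phi$. The iteration decouples over the coordinates of $\R\times\R^n$. It therefore suffices to show that, in each coordinate, the total gap tends to $|\tilde\bz^0|^2/(2\theta)$ as $\varepsilon\to0$.

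In a coordinate of $v$ we have $\tilde\ba^k=\tilde\bx^k/\varepsilon$. The gaps $|\tilde\bx^k|^2/\varepsilon$ are summable, so $\tilde\bx^k\to0$, and then $\tilde\bz^k\to0$ by \eqref{eq:error}. Summing \eqref{eq:energy} gives
\[
2\theta\sum_k\Gap_k\le|\tilde\bz^0|^2\le\theta\big(2+\varepsilon\|S\|\big)\sum_k\Gap_k ,
\]
which proves the claim for these coordinates.

In the coordinate $s$ we have $\tilde\ba^k=\varepsilon\tilde\bx^k$ and $\tilde\bz^0=-Rc$, where $c:=M^+b$. Since $N$ is invertible, $b\ne0$ and $c\ne0$. The iteration is
\[
\tilde\bx^k=(N+\varepsilon I)^{-1}M\tilde\bz^{k-1},\qquad \tilde\bz^k=F_\varepsilon\tilde\bz^{k-1},\qquad F_\varepsilon:=I-\theta M^T(N+\varepsilon I)^{-1}M .
\]
A vector $z$ is fixed by $F_0$ if and only if $N^{-1}Mz\in\Ran(\one)$, that is, $z\in\R c$. By \eqref{eq:energy} with zero operators, $F_0$ is nonexpansive. Hence its eigenvalue $1$ is algebraically simple. For small $\varepsilon$, the matrix $F_\varepsilon$ therefore has a real eigenvector $c_\varepsilon=c+O(\varepsilon)$ with an eigenvalue $\nu_\varepsilon$ close to $1$.

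Start the iteration at $c_\varepsilon$. Then $\tilde\bx^k=\nu_\varepsilon^{k-1}\tilde\bx^1$ and $\tilde\bx^1=\one+O(\varepsilon)$. Since $N^T\one=-b$, multiplying the first equation of \eqref{eq:error} by $\one^T$ gives $b^T\tilde\bx^1=\varepsilon\one^T\tilde\bx^1$. Multiplying the second by $c^T$ then gives
\[
(\nu_\varepsilon-1)\langle c,c_\varepsilon\rangle=-\theta\varepsilon\one^T\tilde\bx^1,\qquad\text{so}\qquad \nu_\varepsilon=1-\frac{\theta n\varepsilon}{|c|^2}+O(\varepsilon^2).
\]
The total gap from $c_\varepsilon$ is thus $\varepsilon|\tilde\bx^1|^2/(1-\nu_\varepsilon^2)$, which tends to $|c|^2/(2\theta)$. As a function of the initial vector, the total gap is a positive semidefinite quadratic form bounded by $|\cdot|^2/(2\theta)$, uniformly in $\varepsilon$. The limit is therefore the same when we start at $c$. Scaling by $-R$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rotation}]
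For any linear isometry $U$,
\[
\prox_{\gamma f_i\circ U^*}(q)=q+U\big(\prox_{\gamma f_i}(U^*q)-U^*q\big).
\]
We choose the columns $U_1,\dots,U_{T+1}$ while the method runs, treating $\hat x$ as a last query $q_{T+1}$. Once $q_t$ is known, let $U_t$ be a unit vector orthogonal to $U_1,\dots,U_{t-1}$ and to $q_1,\dots,q_t$. These are at most $2T+1$ constraints.

All later columns will also be orthogonal to $q_t$. Hence $U^*q_t\in V_{t-1}$ is already determined. For $t\le T$, the chain property gives $\prox_{\gamma_tf_{i_t}}(U^*q_t)\in V_t$. The answer at time $t$ thus depends only on $U_1,\dots,U_t$, and it has the stated properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
For $t\le n$ we have $\langle m_t,p_{t-1}\rangle=\sum_{s<t}\Lambda_{ts}\alpha_s$. The off-diagonal entries of $\Lambda$ are negative, so $\alpha_t>0$ by induction.

For $t>n$ we compare $p_t$ with an explicit orbit of the same reflections. The circulant matrix $Z:=D^+(I-\frac12D)$ is skew-symmetric: on $\one^\perp$ its eigenvalues are purely imaginary, with moduli $\frac12|\cot(\pi j/n)|\le1/\lambda_j$, and $Z\one=0$. Let $r_t$ be the rows of $-ZY$. Since $DZY=(I-\frac12D)Y$,
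\[
r_t-r_{t-1}=-\tfrac12(y_t+y_{t-1}).
\]
The matrix $ZYY^T=Z\Lambda^+$ is skew-symmetric, so $r_t\perp y_t$. The matrix $Z\Lambda^+Z^T$ is circulant, so $|r_t|$ does not depend on $t$. Using $\lambda_j\ge4/n$ for $j\ne0$ and \eqref{eq:traces},
\[
|r_t|^2\le\frac1n\sum_{j=1}^{n-1}\lambda_j^{-3}\le\frac{n^2}{48}.
\]
Set $\delta:=1/(nh)$ and $p_t':=\delta(ty_t+r_t)$. Then
\[
p_t'-p_{t-1}'=\delta\big(t-\tfrac12\big)m_t,\qquad |p_t'|^2-|p_{t-1}'|^2=\delta^2h(2t-1).
\]
These two identities give $\frac12\langle m_t,p_{t-1}'+p_t'\rangle=\delta h=1/n$. So $p_t'$ and $p_t$ undergo the same reflections, and $|p_t-p_t'|=|p_0'|=\delta|r_0|$ for all $t$. Comparing their increments yields
\[
\big|\alpha_t-\delta(t-\tfrac12)\big|\,|m_t|\le2\delta|r_0|\le\frac{\delta n}{\sqrt{12}} .
\]
Finally $|m_t|^2=\frac1n\Tr\Lambda\ge\frac1{2n}\Tr\Delta=1$, because $\lambda_j\le2$. Hence $\alpha_t\ge\delta(t-\frac12-n/\sqrt{12})>0$ for $t>n$.
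\end{proof}

\end{document}
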